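\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{\textbf{The Tunnel Effect in Multistep ResNets:\\ Sharp Thresholds and an Order Barrier}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\alpha$ be the ratio of the residual to the skip channel of a narrow ResNet, and let $K$ be the Lipschitz constant of its residual functions. If $\alpha K<1$ and the input and output layers are non-singular, the network has no critical points. Kuehn, Kuntz and W\"ohrer showed that this forces a ``tunnel effect'', and pointed to multistep architectures as more accurate discretizations of neural ODEs. We determine how far their theorem extends to scalar networks whose skip connections form an explicit, strongly zero-stable linear multistep method with fixed coefficients. Each such architecture has a critical value of $\alpha K$. Below it, no depth produces a critical point. Above it, one fixed depth gives uniform universal approximation, if the linear output layer is unconstrained. For width at least four, the Euclidean norm, and outputs read from the residual stream, we compute this value exactly. Our main result is an order barrier. The best critical value among methods of order $p$, with any number of steps, is $\Theta(\log p/p)$ in every width. For width at least four and the Euclidean norm it is $(1+o(1))\log p/p$, and an explicit $p$-step method attains this rate.
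\end{abstract}

\tableofcontents

\section{Introduction}

Depth does not remove every limitation of a narrow neural network. If the layers compose to a local diffeomorphism, a non-singular scalar output has no critical point. The network then cannot enclose one class inside another, and the inner decision region reaches the boundary of the domain. Kuehn, Kuntz and W\"ohrer \cite{KKW} call this the \emph{tunnel effect}. They study ResNets with the update rule
\begin{equation}\label{eq:plain}
h_{l+1}=\varepsilon h_l+\delta f_l(h_l)
\end{equation}
in terms of the channel ratio $\alpha=\delta/\varepsilon$.

Two of their results concern a dominant skip channel. First, for $\varepsilon=1$ the network follows a neural ODE with error $\mathcal O(\delta)$ \cite[Theorem 3.6]{KKW}. Second, for $K$-Lipschitz residual functions it has no critical points at any depth if $\alpha K<1$ \cite[Theorem 3.10]{KKW}. The authors remark that higher-order schemes, and hence multistep architectures, improve the first result \cite[Remark 3.7]{KKW}.

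We ask what such an improvement does to the second result. A $k$-step network of width $n$ carries a state of dimension $kn$. Invertibility of its layers therefore says nothing about critical points of its output, and the layer-by-layer argument of \cite{KKW} is not available.

\subsubsection*{Expressivity Depending on the Skip Connections}

We let each residual function read a fixed linear combination of the earlier states:
\begin{equation}\label{eq:model}
y_{l+1}=y_l+\alpha f_l(h_l),\qquad h_l=\sum_{j\ge0}\gamma_j\,y_{l-j}.
\end{equation}
This covers all explicit, consistent, strongly zero-stable linear multistep methods. The transfer function of the method is $G(z)=(z-1)^{-1}\sum_j\gamma_jz^{-j}$. We write $r_0<1$ for the largest modulus of a pole other than $1$, and $r_0=0$ if there is none. For scalar outputs, non-singular input and output layers, and Euclidean Lipschitz constants, we prove the following.

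\begin{itemize}
\item \emph{There is a single transition.} In every width, critical points are impossible below a critical value of $\alpha K$. Above it, networks of one fixed depth with an unconstrained linear output layer are universal approximators (Theorem~\ref{th:dichotomy}).

\item \emph{The transition has a formula.} For width $n\ge4$ and outputs read from the last state $y_L$, the critical value is
\begin{equation}\label{eq:kstar}
\kappa^*=\sup_{r_0<r<1}\frac1{M(r)},\qquad M(r):=\max_{|z|=r}|G(z)|
\end{equation}
(Theorem~\ref{th:exact}). It equals $1$ for the plain ResNet and is smaller for every other method. For those other methods, two neurons per layer give universality above $\kappa^*$ if the depth may grow (Theorem~\ref{th:two}).

\item \emph{Accuracy forces the transition down.} The supremum of the critical values of all methods of order $p$ is $(1+o(1))\log p/p$ for $n\ge4$, and $\Theta(\log p/p)$ for $n\le3$. This holds whether the output is read from $y_L$ or from $h_L$ (Theorem~\ref{th:barrier}).
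\end{itemize}

Within this class, the two results of \cite{KKW} therefore cannot be improved independently. Raising the order from $1$ to $p$ shrinks the range $\alpha K<1$ to about $\log p/p$, however many skip connections are used. Standard schemes lose much more: for the Adams--Bashforth methods, $\kappa^*$ is exponentially small in $p$.

\subsubsection*{Related Work}

The condition $\alpha K<1$ is the invertibility criterion of \cite{Behrmann}. Without a Lipschitz constraint, ResNets of input width with one neuron per layer are universal in $L^1$ \cite{LinJegelka}. The recent uniform approximation theorem of \cite{Zhou} uses one additional coordinate for scalar outputs.

Two-step ResNets were proposed in \cite{Lu}. The work \cite{Sander} introduces Momentum ResNets and describes the linear maps that their continuous limits represent. The closest result on memory is \cite{KKdde}. It shows that non-augmented neural delay equations with bounded weights and vector fields are not universal for small memory capacity, and that they become universal for large memory capacity. It gives a sufficient condition for each regime, while we locate the transition in the discrete setting.

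For sufficiently small steps, a strongly stable multistep method reduces to a one-step method on an invariant manifold \cite{Kirchgraber}. The inequality $\alpha KM(r)<1$ is a discrete form of the frequency condition for such manifolds \cite{Smith,Miklavcic}, and our proof of its sufficiency is the usual weighted Parseval argument. Our converse transfers a solution from one mode to another. That idea appears in the counterexamples of \cite{EKZ} for parabolic equations without a spectral gap. Here the transfer has to respect a norm bound in each single layer, in four dimensions, for an arbitrary transfer function.

Order barriers go back to Dahlquist \cite{Dahlquist}, from whom we take the idea of using the signs of the Taylor coefficients of $1/\log z$ after a M\"obius transformation. Optimal step sizes have been studied for contractivity and boundedness \cite{Lenferink,Loczi}. Those properties limit the growth of perturbations, whereas we need perturbations not to vanish. We are not aware of an earlier barrier of this kind for linear multistep methods.

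\subsubsection*{Structure of the Paper}

Section~\ref{sec:model} defines the networks and proves that there is a single transition. Section~\ref{sec:exact} locates it for a fixed method, and Section~\ref{sec:barrier} proves the order barrier. Section~\ref{sec:examples} evaluates the threshold for several architectures. The part of the barrier needed for widths below four is proved in Appendix~\ref{app:low}.

\section{Critical Points in Multistep ResNets}\label{sec:model}

We introduce the architecture in Section~\ref{sec:arch} and the assumptions in Section~\ref{sec:ass}. In Section~\ref{sec:ratio}, we reduce both the existence of critical points and universality to one question about sequences of vectors. Norms are Euclidean unless stated otherwise.

\subsection{Multistep Residual Neural Networks}\label{sec:arch}

\begin{definition}[Multistep ResNet]
A \emph{filter} is a real rational function $\gamma(z)=\sum_{j\ge0}\gamma_jz^{-j}$ with $\gamma(1)=1$ and all poles in $|z|<1$. Given an input transformation $\lambda:\R^n\to\R^n$, set $y_l=\lambda(x)$ for $l\le0$ and apply \eqref{eq:model} for $0\le l<L$. With an output transformation $\tilde\lambda:\R^n\to\R$, the \emph{multistep ResNet} is
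\[
\Phi(x)=\tilde\lambda(y_L)\quad\text{(\emph{stream output})}\qquad\text{or}\qquad\Phi(x)=\tilde\lambda(h_L)\quad\text{(\emph{filtered output})}.
\]
It is \emph{canonical} if $f_l(h)=\widetilde W_l\tanh(W_lh+b_l)+\tilde b_l$. The number of rows of $W_l$ is the number of neurons of layer $l$.
\end{definition}

The filter $\gamma\equiv1$ gives \eqref{eq:plain}. Indeed, the substitution $y_l=\varepsilon^{-l}h_l$ replaces $f_l$ by $\varepsilon^{-l}f_l(\varepsilon^l\,\cdot)$, which has the same Lipschitz constant.

Write $\gamma=P/Q$ with coprime polynomials, where $Q$ is monic of degree $k-1$, and put $R(z)=(z-1)Q(z)$. Then $G=P/R$. Let $S$ be the forward shift of sequences and $u_l:=y_{l+1}-y_l$. We have $R(S)h=P(S)u$, which is the explicit linear $k$-step method with characteristic polynomials $R$ and $P$. The two conditions on $\gamma$ express consistency and strong zero-stability.

We also use the series
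\[
G(z)=\sum_{m\ge1}g_mz^{-m},\qquad E(z):=G(z)-\frac1{z-1}=\sum_{m\ge1}e_mz^{-m},
\]
where $g_m=\gamma_0+\dots+\gamma_{m-1}$ and $e_m=g_m-1$. The second one converges for $|z|>r_0$. In terms of these coefficients,
\begin{equation}\label{eq:conv}
h_l=y_0+\sum_{0\le j<l}g_{l-j}u_j=y_l+\sum_{m\ge1}e_mu_{l-m}.
\end{equation}

\subsection{Assumptions}\label{sec:ass}

The following are the hypotheses of \cite[Theorem 3.10]{KKW}, with the Euclidean norm in place of the max-norm.

\begin{assumption}[Lipschitz Residual Functions]\label{ass:lip}
Each $f_l\in C^1(\R^n,\R^n)$ is $K$-Lipschitz.
\end{assumption}

\begin{assumption}[Non-Singular Transformations]\label{ass:io}
The maps $\lambda$ and $\tilde\lambda$ are $C^1$, and their Jacobians have full rank everywhere.
\end{assumption}

\subsection{The Critical Channel Ratio}\label{sec:ratio}

\begin{definition}[Chains and Critical Values]
A \emph{$\kappa$-chain} is a finite or infinite sequence $(y_l)$ in $\R^n$ that equals a constant $c\ne0$ for $l\le0$ and satisfies $\norm{u_l}\le\kappa\norm{h_l}$ for all $l$. Here $u_l=y_{l+1}-y_l$, and $h_l$ is given by \eqref{eq:conv}. The \emph{critical values} of the filter are
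\begin{align*}
\kappa_n&:=\inf\{\kappa:\text{some $\kappa$-chain has $y_L=0$ for some $L$}\},\\
\kappa_n'&:=\inf\{\kappa:\text{some $\kappa$-chain has $h_L=0$ for some $L$}\}.
\end{align*}
\end{definition}

\begin{lemma}[Elementary Bounds]\label{lem:basic}
The value $\kappa_n$ is non-increasing in $n$, and $0<\kappa_n'\le\kappa_n\le1$. Moreover, let $r_0<r<1$ and $V(r):=\sum_{m\ge1}|e_m|r^{-m}$. If $(1-r)V(r)<1$, then
\begin{equation}\label{eq:l1}
\kappa_n'\ge\frac{1-r}{1+(1-r)V(r)}.
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity is clear, and the choice $u_0=-c$ shows $\kappa_n\le1$.

Take a $\kappa$-chain whose first zero is $y_L$. Then $u_{L-1}\ne0$, so $h_{L-1}\ne0$. Continue the chain with $u_l=0$ for $l\ge L$. By \eqref{eq:conv}, $h_{L+m}\to0$ as $m\to\infty$, while $g_{m+1}\to1$. Subtracting $h_{L+m}/g_{m+1}$ from $u_{L-1}$ makes $h_{L+m}$ vanish and yields a $(\kappa+o(1))$-chain. Hence $\kappa_n'\le\kappa_n$.

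Now let $\kappa$ be the right-hand side of \eqref{eq:l1}. We show by induction that every $\kappa$-chain satisfies $\norm{u_j}\le(1-r)\norm{y_j}$. This is trivial for $j<0$. If it holds for all $j<l$, then $\norm{y_{j+1}}\ge r\norm{y_j}$ for these $j$. Hence $y_l\ne0$ and $\norm{u_{l-m}}\le(1-r)r^{-m}\norm{y_l}$. By \eqref{eq:conv},
\[
\norm{h_l-y_l}\le(1-r)V(r)\norm{y_l}.
\]
It follows that $h_l\ne0$ and $\norm{u_l}\le\kappa\norm{h_l}\le(1-r)\norm{y_l}$. This proves \eqref{eq:l1}. Taking $r$ close to $1$ gives $\kappa_n'>0$.
\end{proof}

\begin{theorem}[Tunnel Effect or Universality]\label{th:dichotomy}
Fix a filter and $n\ge1$, and consider the multistep ResNets with stream output that satisfy Assumptions~\ref{ass:lip} and~\ref{ass:io}.
\begin{enumerate}
\item[(a)] If $\alpha K<\kappa_n$, none of them has a critical point. If $\alpha K\le\kappa_n$, each has sup-distance at least $1/2$ from $\norm x^2$ on the unit ball.
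\item[(b)] If $\alpha K>\kappa_n$, there is a depth $L$ such that every Lipschitz function $\Psi\in C^1(\R^n,\R)$ equals one of these networks of depth $L$, with $\lambda=\mathrm{id}$ and linear $\tilde\lambda$. The canonical networks of this form, with no bound on the number of neurons in the first layer, are dense in $C^0(\mathcal K,\R)$ for every compact $\mathcal K\subset\R^n$.
\end{enumerate}
The same holds for the filtered output with $\kappa_n'$ in place of $\kappa_n$.
\end{theorem}

\begin{proof}
We treat both outputs together and call $y_L$, respectively $h_L$, the final state.

(a) The derivatives of the states with respect to $y_0$ in a direction $c\ne0$ form an $\alpha K$-chain. So the Jacobian of the final state is invertible, and Assumption~\ref{ass:io} gives $\nabla\Phi\ne0$. The minimum of $\Phi$ on the unit ball is then attained on the boundary, which gives the distance bound. At the critical value, replace $f_l$ by $sf_l$ and let $s\uparrow1$.

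(b) Choose $\kappa<\alpha K$ and a $\kappa$-chain whose final state vanishes. Put $D_l=u_lh_l^\top/\norm{h_l}^2$, with $D_l=0$ if $h_l=0$. These matrices have rank at most one and norm at most $\kappa$. The linear network $\alpha f_l(h)=D_lh$ has a singular input-to-final-state matrix. Among all matrix sequences with these properties, take a shortest one, $D_0,\dots,D_{L-1}$.

Keep the layers $1,\dots,L-1$ and regard $u_0$ as a free variable. The final state is $Jx+Bu_0$ for some matrices $J$ and $B$. Setting $u_0=0$ only prolongs the constant history. So $J$ belongs to the shorter sequence $D_1,\dots,D_{L-1}$ and is invertible. Choose $c\ne0$ with $c^\top(J+BD_0)=0$. Then $c^\top B\ne0$, and we can choose $b$ with $c^\top Bb=1$. With
\[
\alpha f_0(x)=D_0x+\eta\Psi(x)b,\qquad\tilde\lambda(y)=\eta^{-1}c^\top y,
\]
we obtain $\Phi=\Psi$. Assumption~\ref{ass:lip} holds for small $\eta>0$.

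For the last statement, let $\Psi$ be a shallow $\tanh$ network. These are Lipschitz and dense \cite{Cybenko}. Replace each rank-one map $h\mapsto v\ip wh$ by $h\mapsto v\,s^{-1}\tanh(s\ip wh)$. This preserves its Lipschitz constant, and the new network converges to the old one locally uniformly as $s\to0$.
\end{proof}

Below the critical value, the restrictions on decision boundaries in \cite[Theorems 2.17 and 2.18]{KKW} apply without change.

\section{Case of a Fixed Filter: The Exact Threshold}\label{sec:exact}

In Section~\ref{sec:modes}, we construct chains for every $\kappa$ above the value $\kappa^*$ from \eqref{eq:kstar}. Section~\ref{sec:formula} derives the formula for the critical value. Section~\ref{sec:two} removes the wide first layer from Theorem~\ref{th:dichotomy}.

\subsection{Transfer between Modes}\label{sec:modes}

A chain starts in the constant mode $z=1$. We steer it into a mode $z^l$ near a pole of $\gamma$, where $y_l$ is much smaller than $h_l$. Two modes cannot simply be added, since their interference may violate the bound in a single layer. We therefore place them in orthogonal planes, which is why four dimensions appear.

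\begin{lemma}[Mode Transfer]\label{lem:transfer}
Let $\gamma\not\equiv1$, $\kappa>\kappa^*$ and $\vartheta>0$. There is an infinite $\kappa$-chain in $\R^4$ with $h_l\ne0$ for all $l$, and with $\norm{y_l},\norm{u_l}\le\vartheta\norm{h_l}$ for all large $l$.
\end{lemma}

\begin{proof}
The set
\[
\Omega:=\{z\in\C:\ r_0<|z|\le1,\ |R(z)|<\kappa|P(z)|\}
\]
contains $1$. As $\kappa>\kappa^*$, it meets every circle $|z|=r$ with $r_0<r\le1$.

Identify $\R^4$ with $\C^2$. For $w:\Z\to\C^2$, put $y=Q(S)w$, $h=P(S)w$ and $u=R(S)w$. Call $w$ \emph{admissible} if $\norm{u_l}<\kappa\norm{h_l}$ for all $l$. For each $l$, this is an open condition on the window $(w_l,\dots,w_{l+k})$. A pure mode $w_l=z^lv$ with $z\in\Omega$ and $v\ne0$ is admissible.

For $z,z'\in\Omega$, write $z\to z'$ if some admissible sequence is a pure $z$-mode near $-\infty$ and a pure $z'$-mode near $+\infty$. Admissibility is preserved by shifts, unitary maps and nonzero scalar factors. So two such sequences can be spliced along a common pure stretch of more than $k$ indices, and the relation is transitive. It has two further properties.

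\emph{(i) If $z'$ is close to $z$, then $z\to z'$ and $z'\to z$.} Take $w_l=z^lv$ for $l\le0$ and $w_l=(z')^lv$ for $l\ge0$, or the reverse. Only finitely many windows are mixed, and they tend to windows of the pure mode as $z'$ tends to $z$.

\emph{(ii) If $|z|<|z'|$, then $z\to z'$.} For large $m$, take
\[
w_l=\bigl(z^l\,\mathbf 1_{l\le m},\ (z')^l\,\mathbf 1_{l\ge-m}\bigr).
\]
In a window that contains neither cut, each coordinate is zero or a pure mode, and one of them is nonzero. Adding the squared inequalities gives admissibility. At the cut $l=m$, the first coordinate is smaller than the second by a factor $\mathcal O(|z/z'|^m)$. At $l=-m$, the same holds with the roles exchanged. So these windows are admissible too.

If $|z|=|z'|$, then $z\to(1-s)z\to z'$ for small $s>0$. Hence the points of $\Omega$ on one circle are mutually reachable. By (i), their class is locally constant in the radius. Since $(r_0,1]$ is connected, $1\to z$ for every $z\in\Omega$.

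As $\gamma$ is not constant, it has a pole of modulus $r_0$. There $Q=R=0$ and $P\ne0$. Choose $z\in\Omega$ so close to this pole that $|Q(z)|,|R(z)|\le\vartheta|P(z)|$. Take a sequence $w$ for $1\to z$, shifted to be constant for $l\le k$. Then $y_l$ is a nonzero constant for $l\le0$. Since $\gamma Q=P$ and $\sum|\gamma_j|<\infty$, we have $h_l=\sum_j\gamma_jy_{l-j}$. This is the required chain.
\end{proof}

\subsection{Existence of Critical Points}\label{sec:formula}

\begin{theorem}[Exact Critical Value]\label{th:exact}
For every filter, $\kappa_n\ge\kappa^*$ for all $n\ge1$, and $\kappa_n=\kappa^*$ for all $n\ge4$.
\end{theorem}

\begin{proof}
Take a $\kappa$-chain with $y_L=0$ and extend it by zero. For $r_0<r<1$, the two-sided series $\hat y(z)=\sum_{l\in\Z}y_lz^{-l}$ converges absolutely on $|z|=r$. On this circle, $\hat h=\gamma\hat y$ and $\hat u=(z-1)\hat y$, so $\hat h=G\hat u$. Parseval's identity gives
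\[
\sum_lr^{-2l}\norm{h_l}^2\le M(r)^2\sum_lr^{-2l}\norm{u_l}^2\le\kappa^2M(r)^2\sum_lr^{-2l}\norm{h_l}^2 .
\]
The left-hand side is finite and positive. Hence $\kappa\ge1/M(r)$, and $\kappa_n\ge\kappa^*$ follows.

If $\gamma\equiv1$, then $\kappa^*=1\ge\kappa_n$. Otherwise, let $n\ge4$ and $\kappa>\kappa^*$, and apply Lemma~\ref{lem:transfer} with $\vartheta=\kappa$. For large $L$, replacing $u_{L-1}$ by $-y_{L-1}$ gives a $\kappa$-chain with $y_L=0$.
\end{proof}

\begin{corollary}[The Plain ResNet Is Extremal]\label{cor:rigid}
Every filter satisfies $\kappa^*\le1-r_0^2$, and $\kappa^*=1$ only for $\gamma\equiv1$.
\end{corollary}

\begin{proof}
Let $r_0<r<1$. The function $z\gamma(z)/(z-r^2)$ is holomorphic on $|z|\ge r$, including infinity. On $|z|=r$ its modulus is $|G|$, because $|z-r^2|=r|z-1|$ there. Evaluating at $z=1$, the maximum principle gives $1/M(r)\le1-r^2$. If $\kappa^*=1$, then $M$ stays bounded along a sequence $r\to0$. So $\gamma$ has no poles and is constant.
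\end{proof}

\subsection{Universality with Two Neurons per Layer}\label{sec:two}

\begin{theorem}[Narrow Residual Functions]\label{th:two}
Let $\gamma\not\equiv1$, $n\ge4$ and $\alpha K>\kappa^*$. Consider the canonical multistep ResNets of arbitrary depth with two neurons per layer, $K$-Lipschitz residual functions, $\lambda=\mathrm{id}$ and a linear stream output. They are dense in $C^0(\mathcal K,\R)$ for every compact $\mathcal K\subset\R^n$.
\end{theorem}

\begin{proof}
By \cite{Cybenko}, it suffices to approximate $\Psi(x)=\sum_{l=0}^{m-1}a_l\tanh(\ip{w_l}x+b_l)$. Choose $\kappa^*<\kappa<\alpha K$ and $0<\vartheta<\kappa_n'$. Take the chain $(\bar y,\bar h,\bar u)$ of Lemma~\ref{lem:transfer}, with initial value $c$. End it by setting $\bar y_L=0$, with $L$ so large that $\norm{\bar u_j}\le\vartheta\norm{\bar h_j}$ for $L-m\le j<L$.

Write $l'=L-1-l$. Every sequence $y$ with constant history $x$ satisfies
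\begin{equation}\label{eq:dual}
\sum_{l=0}^{L-1}\bigl(\ip{\bar h_{l'}}{u_l}-\ip{\bar u_{l'}}{h_l}\bigr)=\ip c{y_L}-\ip{\bar y_L}x=\ip c{y_L}.
\end{equation}
To see this, insert the first formula of \eqref{eq:conv}. Both double sums equal $\sum_{j+l<L-1}g_{L-1-j-l}\ip{\bar u_j}{u_l}$, so they cancel.

Put $d_l=\bar h_{l'}/\norm{\bar h_{l'}}^2$ and $D_l=d_l\bar u_{l'}^\top$. Then $\norm{D_l}\le\kappa$ for all $l$, and $\norm{D_l}<\kappa_n'$ for $l<m$. In the linear network $u_l=D_lh_l$, we therefore have $h_l=H_lx$ with invertible $H_l$ for $l<m$. Now set
\[
\alpha f_l(h)=D_lh+\eta\,a_l\tanh(\ip{w_l}{H_l^{-1}h}+b_l)\,d_l ,
\]
where the second term is omitted for $l\ge m$. These functions $f_l$ are $K$-Lipschitz for small $\eta>0$. By \eqref{eq:dual},
\[
\eta^{-1}\ip c{y_L}=\sum_{l<m}a_l\tanh(\ip{w_l}{H_l^{-1}h_l}+b_l),
\]
which tends to $\Psi$ uniformly on $\mathcal K$ as $\eta\to0$. Fix a small $\eta$ and replace each $D_l$ by one neuron, as in the proof of Theorem~\ref{th:dichotomy}.
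\end{proof}

\section{Case $p\gg1$: The Order Barrier}\label{sec:barrier}

Section~\ref{sec:order} recalls the order conditions and states the barrier. In Section~\ref{sec:coeff}, we express these conditions in a coordinate adapted to the circle $|z|=r$. Section~\ref{sec:upper} proves the sharp upper bound, and Section~\ref{sec:lower} constructs filters that attain it.

\subsection{Relationship to Neural ODEs}\label{sec:order}

\begin{definition}[Order]
A filter has \emph{order $p$} if $G(z)=1/\log z+\mathcal O((z-1)^{p-1})$ as $z\to1$.
\end{definition}

\begin{remark}
This is the classical order condition for the method $(R,P)$ \cite[Section III.2]{HNW}. Consider a neural ODE $\dot h=f(h,t)$ on $[0,T]$ whose vector field is smooth with bounded derivatives. After a change of time, we may assume that $f$ vanishes near $t=0$ and $t=T$. Take $\alpha=T/L$ and $f_l=f(\cdot,l\alpha)$. The constant history then provides exact starting values, and $h_L=h(T)+\mathcal O(\alpha^p)$ by \cite[Section III.4]{HNW}. By \eqref{eq:conv}, $y_L-h_L$ is exponentially small in $L$. So both outputs have accuracy $\mathcal O(\alpha^p)$.
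\end{remark}

\begin{theorem}[Order Barrier]\label{th:barrier}
The following statements hold as $p\to\infty$, with $o(1)$ terms that depend only on $p$.
\begin{enumerate}
\item[(a)] Every filter of order $p$ satisfies $\kappa_n'\le\kappa_n\le(1+o(1))\dfrac{\log p}p$ for all $n\ge4$.
\item[(b)] For $p$ above an absolute constant, every filter of order $p$ satisfies $\kappa_n'\le\kappa_n\le200\dfrac{\log p}p$ for all $n\ge1$.
\item[(c)] There is a filter of order $p$ with at most $p$ steps such that $\kappa_n\ge\kappa_n'\ge(1-o(1))\dfrac{\log p}p$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

Part (b) needs its own argument, because $\kappa_1$ can be much larger than $\kappa^*$ (see Section~\ref{sec:examples}). It is proved in Appendix~\ref{app:low}.

\begin{remark}
Lemma~\ref{lem:basic} and Theorem~\ref{th:dichotomy} hold for every norm on $\R^n$, if $D_l$ is built from a norming functional of $h_l$. Part (b) uses scalar chains, and part (c) uses only \eqref{eq:l1}. Hence the rate $\Theta(\log p/p)$ also holds for the max-norm used in \cite{KKW}.
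\end{remark}

\subsection{Order Conditions on the Unit Disc}\label{sec:coeff}

Let $r=e^{-t}$ with $t>0$, and put $N=p-2$. The M\"obius transformation
\begin{equation}\label{eq:moebius}
\zeta=\frac{r(z-1)}{z-r^2},\qquad z=\frac{1-r\zeta}{1-\zeta/r},
\end{equation}
maps $\{|z|>r\}\cup\{\infty\}$ onto the unit disc and sends $1$ to $0$. Define $E^*(z):=1/\log z-1/(z-1)$ and expand
\[
zE^*(z)=\sum_{j\ge0}c_j\zeta^j
\]
near $\zeta=0$. A filter has order $p$ exactly when the Taylor coefficients of $A(\zeta):=zE(z)$ up to index $N$ are $c_0,\dots,c_N$.

\begin{lemma}[Prescribed Coefficients]\label{lem:coeff}
There is a measure $\mu$ on $(0,1)$, independent of $t$, with positive density and mass $1/2$, such that $c_0=1/2$ and
\begin{equation}\label{eq:cj}
c_j=2\sinh t\int_0^1\theta\,q_\theta^{\,j-1}\,\dd\mu(\theta),\qquad q_\theta:=(1-\theta)e^{-t}+\theta e^t,\qquad j\ge1.
\end{equation}
For each $\eta\in(0,1)$, there is $b_\eta>0$ such that for all $t>0$ and $j\ge1$,
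\begin{equation}\label{eq:cjbounds}
b_\eta\,t\,e^{(1-\eta)t(j-1)}\le c_j\le e^{t(j-1)}\sinh t .
\end{equation}
\end{lemma}

\begin{proof}
The function $E^*$ is holomorphic off $(-\infty,0]$, bounded near $0$, and tends to $0$ at infinity. Its imaginary part at $-s+i0$ is $-\pi/(\pi^2+\log^2s)$. Cauchy's formula on a keyhole contour gives the classical representation
\[
E^*(z)=\int_0^\infty\frac{\dd s}{(z+s)(\pi^2+\log^2s)}.
\]
Let $\mu$ be the image of $\dd s/((1+s)(\pi^2+\log^2s))$ under $\theta=s/(1+s)$. Its mass is $E^*(1)=1/2$. By \eqref{eq:moebius},
\[
\frac{(1+s)z}{z+s}=\frac{1-r\zeta}{1-q_\theta\zeta}=1+\frac{2\theta\zeta\sinh t}{1-q_\theta\zeta}.
\]
Integration against $\mu$ gives \eqref{eq:cj}. The upper bound follows from $q_\theta\le e^t$. For the lower bound, use $q_\theta\ge e^{(2\theta-1)t}$ and integrate only over $\theta\ge1-\eta/2$.
\end{proof}

\subsection{The Upper Bound}\label{sec:upper}

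We have to show that $M(r)$ is large for every radius. Close to the unit circle, this is caused by the pole of $G$ at $1$. Further inside, it is caused by the growth of the coefficients $c_j$. The two effects balance at $t\approx\log p/p$.

\begin{proof}[Proof of Theorem~\ref{th:barrier}(a)]
Fix $\eta\in(0,1/2)$ and put $t_p=(1-\eta)^{-3}\log p/p$. Below, ``large $p$'' depends only on $\eta$. Consider a filter of order $p$ and a radius $r=e^{-t}\in(r_0,1)$, and write $M=M(r)$. The function $A$ is holomorphic on the closed unit disc, and there
\begin{equation}\label{eq:Abound}
|A|\le r\Bigl(M+\frac1{1-r}\Bigr)\le M+\frac1t .
\end{equation}

\emph{Case $t\ge t_p$.} Fej\'er means do not increase the sup-norm. Evaluating the $N$-th mean of $A$ at $\zeta=1$ gives
\[
M+\frac1t\ge\sum_{j=0}^N\Bigl(1-\frac j{N+1}\Bigr)c_j .
\]
All terms are positive. Keep those with $(1-\eta)N+1\le j\le(1-\eta/2)N$. For large $p$ there are at least $\eta N/4$ of them, each with weight at least $\eta/2$. By \eqref{eq:cjbounds},
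\[
M+\frac1t\ge\frac{\eta^2b_\eta}8\,Nt\,e^{(1-\eta)^2Nt}\ge p
\]
for large $p$. Since $1/t\le p/\log p$, we obtain $1/M\le2/p$.

\emph{Case $t<t_p$.} Put $\beta=1-\eta$ and evaluate at $\zeta=-\beta$. The corresponding point $z$ lies in $(r,1)$ and satisfies
\[
\frac z{1-z}=\frac{1+r\beta}{2\beta\sinh t}.
\]
The function $\zeta G$ is holomorphic on the closed disc, so $|G(z)|\le M/\beta$. From $z/(1-z)=A-zG$, we get
\begin{equation}\label{eq:near}
\frac{1+r\beta}{2\sinh t}\le M+|A(-\beta)|.
\end{equation}
We bound the coefficients of $A$ up to index $N$ by \eqref{eq:cjbounds}, and the others by \eqref{eq:Abound} and Cauchy's estimate. For large $p$ we have $\beta e^t<1$, and
\[
|A(-\beta)|\le\frac12+\frac{\sinh t}{1-\beta e^t}+\Bigl(M+\frac1t\Bigr)\frac{\beta^{N+1}}\eta .
\]
Insert this into \eqref{eq:near} and multiply by $t$. This gives $tM\ge1-\eta/2-o(1)$, uniformly in $t<t_p$. Hence $1/M\le t_p/(1-\eta)$ for large $p$.

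Together, the two cases yield $\kappa^*\le(1-\eta)^{-4}\log p/p$ for large $p$. As $\eta$ was arbitrary, Theorem~\ref{th:exact} and Lemma~\ref{lem:basic} complete the proof.
\end{proof}

\subsection{Filters Attaining the Barrier}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{th:barrier}(c)]
For large $p$, take $t=(\log p-4\log\log p)/p$ and $r=e^{-t}$. Truncate the prescribed series:
\begin{equation}\label{eq:optimal}
A(\zeta)=\sum_{j=0}^{N}c_j\zeta^j,\qquad\gamma(z)=1+\frac{z-1}z\,A\Bigl(\frac{r(z-1)}{z-r^2}\Bigr).
\end{equation}
This is a filter with $zE(z)=A(\zeta)$, so it has order $p$. Its denominator divides $z(z-r^2)^{p-2}$. It therefore has at most $p$ steps, and $r_0\le r^2<r$.

It remains to bound $V(r)$. In the variable $w=r/z$, we have
\[
F(w):=A\Bigl(\frac{r-w}{1-rw}\Bigr)=\sum_{m\ge1}e_mr^{1-m}w^{m-1}.
\]
Hardy's inequality \cite[Section 3.6]{Duren} states that $\sum_{j\ge0}|a_j|/(j+1)\le\frac12\int_0^{2\pi}|f(e^{i\phi})|\,\dd\phi$ for $f=\sum a_jw^j$ holomorphic on the closed disc. We apply it to $F'$. The integral of $|F'|$ is the length of the image of the unit circle, which a M\"obius change of variable preserves. Thus
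\begin{equation}\label{eq:hardy}
rV(r)\le A(r)+\frac12\int_0^{2\pi}|A'(e^{i\phi})|\,\dd\phi .
\end{equation}

For $0<q\le e^t$, the sequence $(jq^{j-1})_{j=1}^N$ is positive, unimodal and bounded by $pe^{pt}$. Extended by zeros, it has total variation at most $2pe^{pt}$. The triangle inequality and summation by parts give
\[
\Bigl|\sum_{j=1}^Njq^{j-1}\zeta^{j-1}\Bigr|\le pe^{pt}\min\Bigl\{p,\frac2{|1-\zeta|}\Bigr\},\qquad|\zeta|=1.
\]
The minimum has integral at most $2\pi(1+\log p)$ over the circle. By \eqref{eq:cj}, the integral in \eqref{eq:hardy} is $\mathcal O(pt\,e^{pt}\log p)$. Also $A(r)\le\frac12+pe^{pt}\sinh t$. Since $e^{pt}=p/\log^4p$, we conclude that
\[
V(r)=\mathcal O(p/\log^2p),\qquad(1-r)V(r)=\mathcal O(1/\log p).
\]
Now \eqref{eq:l1} gives $\kappa_n'\ge(1-o(1))\,t=(1-o(1))\log p/p$.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate \eqref{eq:kstar} for some familiar skip patterns. By Theorem~\ref{th:exact}, each value of $\kappa^*$ is the exact threshold for $n\ge4$ and the stream output.

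\begin{itemize}
\item \emph{Two-step Adams--Bashforth.} Here $\gamma=\frac32-\frac12z^{-1}$ and $1/|G|=2|z||z-1|/|3z-1|$. On a circle $|z|=r$, this is monotone in $\operatorname{Re}z$. Therefore
\[
\frac1{M(r)}=\min\Bigl\{\frac{2r(1-r)}{|3r-1|},\ \frac{2r(1+r)}{3r+1}\Bigr\}.
\]
The first term decreases for $r>1/3$, and the second increases for all $r$. They agree at $r=1/\sqrt3$, so $\kappa^*=2/3$.

\item \emph{Adams--Bashforth of order $p\ge2$.} Here $\gamma=\sum_{j<p}a_j(1-1/z)^j$, with $a_0=1$ and $a_j=\int_0^1\binom{s+j-1}j\dd s\ge1/(2j)$ for $j\ge1$. Evaluating $G$ at $z=-r$ gives $\kappa^*\le8(p-1)2^{-p}$. The filter \eqref{eq:optimal} has the same order and no more steps, and its threshold is larger by an exponential factor.

\item \emph{Momentum.} The recursion of \cite{Sander} with momentum $\beta\in(0,1)$ has the filter $\gamma=(1-\beta)z/(z-\beta)$. The maximum of $|G|$ is attained at $z=r$, and the best radius is $\sqrt\beta$. Hence $\kappa^*=(1-\sqrt\beta)/(1+\sqrt\beta)$.

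\item \emph{Several residual streams.} Consider $k$ streams that all start from the input and are mixed in each layer by one fixed primitive doubly stochastic matrix $\Pi$. Each layer reads with fixed weights $c$ of sum one and writes with fixed weights $b$ of mean one. This is a constant-coefficient version of the hyper-connections of \cite{Zhu,Xie}. It has the form \eqref{eq:model}, with $G(z)=c^\top(zI-\Pi)^{-1}b$ and $y_l$ the mean of the streams. So the tunnel effect persists for $\alpha K<\kappa^*$, although the state has dimension $kn$.

\item \emph{Failure of the formula in width one.} In the last example, take two streams $h,q$ and $0<s<1/2$, with
\[
h_{l+1}=(1-s)h_l+sq_l+2u_l,\qquad q_{l+1}=sh_l+(1-s)q_l .
\]
For $n=1$ and $2\kappa<1-s$, both streams of a $\kappa$-chain keep their initial sign. Hence $\kappa_1\ge(1-s)/2$. On the other hand, $r_0=1-2s$, so $\kappa_4\le4s$ by Corollary~\ref{cor:rigid}. Some restriction on the width in Theorem~\ref{th:exact} is therefore necessary.
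\end{itemize}

\section{Conclusion}

The tunnel effect of \cite{KKW} survives every fixed, explicit and strongly zero-stable linear multistep skip pattern, on a range of channel ratios that does not depend on the depth. Where this range ends, networks with an unconstrained output layer become universal. For width at least four and the stream output, the end point is $\kappa^*$, and only the plain ResNet reaches the value $1$. For methods of order $p$, the best possible range is $\Theta(\log p/p)$ in every width, with leading constant one from width four on in the Euclidean norm.

We have not decided whether the formula $\kappa_n=\kappa^*$ can fail for $n=2,3$. We have also not determined the leading constant of the barrier for $n\le3$.

\appendix
\section{The Order Barrier in Low Width}\label{app:low}

In one dimension, a chain that never vanishes under a range of constant gains stays positive. The order conditions prescribe its first moments. We show that a positive sequence on the integers cannot have these moments, because its Laplace transform is periodic and the prescribed transform is not.

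\begin{proof}[Proof of Theorem~\ref{th:barrier}(b)]
By Lemma~\ref{lem:basic}, it suffices to treat $n=1$. Let $a=200\log p/p\le1$ and $N=p-2$, and suppose that a filter of order $p$ has $\kappa_1>a$. The letter $C$ denotes absolute constants.

\emph{Step 1: A positive, decaying chain.} For $0\le d\le a$, consider the chain with $y_0=1$ and $u_l=-dh_l$ for $l\ge0$. Each $y_l$ is continuous in $d$, never vanishes, and equals $1$ at $d=0$. So $y_l>0$. By \eqref{eq:conv},
\begin{equation}\label{eq:Y}
Y(z):=\sum_{l\ge0}y_lz^{-l}=\frac z{z-1}\Bigl(1-\frac{dQ}{R+dP}\Bigr)=\frac{z(1+dE)}{z-1+d+d(z-1)E}.
\end{equation}
For $d>0$, the polynomials $Q$ and $R+dP$ are coprime, and $z=1$ is neither a root of $R+dP$ nor a pole of $Y$. So the nonzero poles of $Y$ are exactly the nonzero roots of $R+dP$.

Let $\varrho(d)$ be the largest modulus of a root of this monic polynomial. By Pringsheim's theorem, a power series with non-negative coefficients is singular at the positive point of its circle of convergence. Hence $\varrho(d)\ne1$ for $0<d\le a$. For small $d>0$ we have $\varrho(d)<1$, since the simple root $1$ of $R$ moves to $1-d+\mathcal O(d^2)$. By continuity, $\varrho(a)<1$. From now on $d=a$, so $y_l$ decays exponentially.

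\emph{Step 2: Its moments.} Replace $E$ by $E^*$ in \eqref{eq:Y} and put $z=e^{-v}$. The order condition gives $\sum_{l\ge0}y_le^{lv}=\varphi(v)+\mathcal O(v^{N+1})$, where
\[
\varphi(v):=\frac{e^{-v}-1+av/(a-v)}{4\sinh^2(v/2)}=\frac{(e^{-v}-1+v)+v^2/(a-v)}{4\sinh^2(v/2)}.
\]
On $|v|\le a/2$, the numerator has modulus at most $3|v|^2/a$ and the denominator at least $3|v|^2/4$. So $|\varphi|\le4/a$ there, and Cauchy's estimate yields
\begin{equation}\label{eq:moments}
\frac1{j!}\sum_{l\ge0}y_l\,l^j\le\frac4a\Bigl(\frac2a\Bigr)^j,\qquad0\le j\le N.
\end{equation}

\emph{Step 3: Truncation.} Put $\tau=a/4$, $L_0=2N/a$ and $\varphi_0(v)=\sum_{0\le l\le L_0}y_le^{lv}$. For $0\le x\le N/2$ we have $e^x\le2\sum_{j\le N}x^j/j!$, by Markov's inequality for the Poisson distribution. With positivity and \eqref{eq:moments}, this gives
\[
|\varphi_0(v)|\le\varphi_0(\tau)\le16/a\qquad\text{for }\operatorname{Re}v\le\tau .
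\]
For $j\le N$, the bound \eqref{eq:moments} for the $N$-th moment and $N!/N^N\le2^{1-N}$ give
\[
\sum_{l>L_0}y_l\,l^j\le L_0^{\,j-N}\sum_{l\ge0}y_l\,l^N\le\frac8a\,L_0^{\,j}\,2^{-N}.
\]
We now compare the Taylor series of $\varphi$ and $\varphi_0$. The last estimate controls the terms up to index $N$, and the bounds on $\varphi_0(\tau)$ and $|\varphi|$ control the two remainders. For $|v|\le\tau/2$, we find
\begin{equation}\label{eq:small}
|\varphi(v)-\varphi_0(v)|\le\frac8a2^{-N}e^{N/4}+\frac{16}a2^{-N}+\frac4a4^{-N}\le\frac{28}ae^{-2N/5}.
\end{equation}

\emph{Step 4: Periodicity.} The function
\[
\Delta(v):=(1-e^v)^2\bigl(\varphi(v)-\varphi_0(v)\bigr)=1-(1+a)e^v+\frac{a^2e^v}{a-v}-(1-e^v)^2\varphi_0(v)
\]
is holomorphic and bounded by $C/a$ on $\operatorname{Re}v<\tau$. The map $\omega=v/(2\tau-v)$ sends this half-plane onto the unit disc, and $|\omega|\le1/5$ implies $|v|\le\tau/2$. At the points $v_\pm=-\pi\pm i\pi$, we have $|\omega|\ge1/5$ and
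\[
\log\frac1{|\omega|}\ge\frac12\log\Bigl(1+\frac{2\tau}\pi\Bigr)\ge\frac\tau4=\frac a{16}.
\]
Hadamard's three-circles theorem and \eqref{eq:small} give
\[
|\Delta(v_\pm)|\le\frac Ca\exp\Bigl(-\frac{2N}5\cdot\frac a{16\log5}\Bigr)\le\frac Ca\,e^{-Na/65}.
\]
On the other hand, every term of $\Delta$ except $a^2e^v/(a-v)$ has period $2\pi i$. Therefore
\[
|\Delta(v_+)-\Delta(v_-)|=\frac{2\pi e^{-\pi}a^2}{(a+\pi)^2+\pi^2}\ge\frac{a^2}C .
\]
It follows that $a^3\le Ce^{-Na/65}$. The left-hand side is at least $p^{-3}$. The right-hand side is $o(p^{-3})$, because $200/65>3$. This is a contradiction for all $p$ above an absolute constant.
\end{proof}

\end{document}
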